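# ON THE SIZE OF APPROXIMATE NEIGHBORHOODS FOR THE METRIC TRAVELING SALESMAN PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varepsilon>0$ be fixed and not an integer. For the symmetric $r$-city traveling salesman problem with the triangle inequality, the smallest distance-independent neighborhoods whose local optima are all within a factor $1+\varepsilon$ of the optimum are shown to contain $\exp(r^{1/\lceil\varepsilon\rceil+o(1)})$ tours. It is also shown that the worst-case ratio of $k$-opt with $k=r^{\delta}$ tends to $\lceil 1/\delta\rceil$, for every fixed $0<\delta<1$ such that $1/\delta$ is not an integer. No complexity-theoretic assumption is used.

**Key words.** traveling salesman problem, local search, neighborhood size, triangle inequality, $k$-opt

## 1. Introduction

An instance of the metric traveling salesman problem (TSP) consists of $r$ cities and symmetric distances obeying the triangle inequality, and it asks for a shortest tour of the cities. In local search each tour is assigned a set of neighbors before the distances are known, and one moves to a shorter neighbor for as long as there is one. The best known example is $k$-opt, where the neighbors of a tour are obtained by replacing at most $k$ of its edges. We ask how many neighbors a tour must have if every local optimum is to be within a factor $1+\varepsilon$ of the optimum.

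For $\varepsilon=0$ the number is at least $((r-2)/2)!$, by a theorem of Weiner, Savage and Bagchi [13]. Papadimitriou and Steiglitz [10] distinguished the size of a neighborhood from the time needed to search it. They proved that, unless $P=NP$, no neighborhood searchable in polynomial time guarantees any finite $\varepsilon$ for arbitrary distances. They closed by pointing out that this theorem does not cover distances obeying the triangle inequality. Here the question of size is taken up for such distances.

The answer is a staircase. The logarithm of the smallest possible size is, up to logarithmic factors,

$$r \ \text{ for } 0<\varepsilon<1,\qquad r^{1/2}\ \text{ for } 1<\varepsilon<2,\qquad r^{1/3}\ \text{ for } 2<\varepsilon<3,$$

and so on. Thus relaxing the guaranteed ratio from $2.01$ to $2.99$ leaves the exponent of $r$ unchanged, whereas relaxing it to $3.01$ lowers the exponent from $1/2$ to $1/3$. The lower bound, proved in §2, applies to every distance-independent assignment of neighbors, efficiently computable or not. The upper bound, proved in §3, is attained by $k$-opt.

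The closest earlier results concern $k$-opt, mostly with $k$ fixed. Its worst-case ratio is then $\Omega(r^{1/(2k)})$ [3] and $O(r^{1/k})$ [14], and for $k=2$ the tight bound is $\sqrt{r/2}$ [8]. In the Euclidean plane the ratio is $\Theta(\log r/\log\log r)$ for fixed $k$ [2], [3]. For large $k$, Rosenkrantz, Stearns and Lewis [12] showed that the ratio is at least $2-2/r$ whenever $k\le r/4$ and $r\geq 8$. Without the triangle inequality it is unbounded even for $k$ proportional to $r$ [11]. We know of no earlier constant upper bound for general metrics with $k=o(r)$. The opposite question, how large a neighborhood can be if it is to be searched in polynomial time, is studied in [7].

We shall find that the ratio of $k$-opt tends to $\lceil1/\delta\rceil$ when $k=r^\delta$, $0<\delta<1$, and $1/\delta$ is not an integer. The example of [12] turns out to be asymptotically the worst possible for all $k\le r/4$ that grow faster than $\sqrt r\log^2r$. When $k$ is $r^{o(1)}$ but exceeds every power of $\log r$, the ratio is $(1+o(1))\log r/\log k$, and no neighborhood of the same size has an asymptotically smaller one.

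## 2. Approximate neighborhood structures and a lower bound on their size

A tour is regarded as a set of $r$ edges, and $r\ge3$. A *metric instance* $c$ gives each edge a nonnegative length, subject to the triangle inequality. The total length of a set or multiset $A$ of edges is $c(A)$, and the length of a shortest tour is $\operatorname{opt}(c)$. Our terminology follows [10].

**DEFINITION.** A *neighborhood structure* $N$ assigns a set $N(f)$ of tours to each tour $f$, independently of the instance. A tour $f$ is a *local optimum* for $c$ if $c(g)\ge c(f)$ for all $g\in N(f)$. The structure is *$\varepsilon$-approximate* if $c(f)\le(1+\varepsilon)\operatorname{opt}(c)$ for every metric instance $c$ and every local optimum $f$. The least value of $\max_f|N(f)|$ over all $\varepsilon$-approximate structures is denoted by $\nu(r,\varepsilon)$.

It makes no difference whether lengths are real or integral. The metric instances for which $f$ is a local optimum form a rational polyhedral cone, in which rational points are dense, and the condition $c(f)>(1+\varepsilon)\operatorname{opt}(c)$ is open.

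*Example.* The $k$-opt structure is $N_k(f)=\{g:|f\setminus g|\le k\}$. Its neighborhoods have $r^{O(k)}$ members, and its local optima are called *$k$-optimal*. We write $\rho(r,k)$ for the least $\rho$ such that $c(f)\le\rho\operatorname{opt}(c)$ for all metric instances $c$ and all $k$-optimal tours $f$.

**THEOREM 1.** *Let $q\ge1$ be an integer and $0<\eta<1$. Put $B=\lceil160q^2/\eta\rceil$ and $K=\lfloor r^{1/q}/4\rfloor$, and assume $K\ge768B^2$. Let $f$ be a tour, and let $N(f)$ be any set of fewer than*

$$\frac1{2q+2}\exp\Big(\frac K{512B^2}\Big)$$

*tours. Then there is a metric instance $c$ with $c(f)\ge(1-\eta)(q+1)\operatorname{opt}(c)>0$ in which no member of $N(f)$ is shorter than $f$. In this instance $f$ is also $k$-optimal for all $k\le K/B-1$.*

The instance is random. Its cities lie on a circle in $q+1$ layers, and $f$ visits one layer at a time. The last two layers are a version of the example in [12]. Layers of rapidly increasing density were used against $k$-opt in [2], [3]. We describe the construction first and then prove two lemmas about it.

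*The layers.* Put $\lambda=\eta/(5q)$, so that $B\ge32q/\lambda$, and put $P=128B$. Layer $i$ consists of the cities $(i,t)$ with $0\le t\le n_i$. Here $n_i=K^i$ for $i\le q$, and $n_{q+1}$ is chosen to make $r$ cities in all. Since $4K^q\le r$, we have $n_{q+1}\ge K^q$. Name the cities so that $f$ traverses layers $1,\dots,q$ in turn in order of increasing $t$, and then layer $q+1$ in order of decreasing $t$.

*The positions.* Let $a_i=1$ for $i<q$, and let $a_q=a_{q+1}=1-\lambda$. City $(i,t)$ is placed at the point

$$a_i\,\frac{t+w_i(t)}{n_i}$$

of the circle $\mathbb R/\mathbb Z$. The function $w_i$ is linear between consecutive *knots* $0,P,2P,\dots$. The values $w_i(jP)$ with $1\le j<\lfloor n_i/P\rfloor$ are uniform on $[-P/4,P/4]$, independently for all $i$ and $j$. At all other knots $w_i$ is zero.

The slope of $w_i$ is at most $1/2$ in absolute value. Hence layer $i$ runs monotonically from $0$ to $a_i$ in steps of length at most $2/n_i\le\lambda$. Each edge of $f$ between two layers joins two cities at the same point.

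*The distances.* Let $d$ be distance on the circle. Put $h_i=\lambda/n_i$ for $i<q$, and $h_q=h_{q+1}=0$. For distinct cities $u$ in layer $i$ and $v$ in layer $j$ let $p(u,v)=h_i+h_j$, except that $p(u,v)=h_i$ when $u,v$ are consecutive cities of layer $i$. Since always $\max(h_i,h_j)\le p(u,v)\le h_i+h_j$, the function $p$ obeys the triangle inequality. Our instance is $c=d+p$.

Visiting all cities in circular order shows that $\operatorname{opt}(c)\le1+4q\lambda$, while $c(f)\ge q+1-2\lambda$. Therefore

$$c(f)\ge(1-5q\lambda)(q+1)\operatorname{opt}(c)=(1-\eta)(q+1)\operatorname{opt}(c).\tag{1}$$

Now fix a tour $g$. Let $b_i$ be the number of edges between consecutive cities of layer $i$ that are missing from $g$. Then

$$p(g)-p(f)=\sum_ih_ib_i.\tag{2}$$

Call a city *exposed* if some edge of $g$ joins it to another layer, and fix one such edge for each exposed city. Let $e_i$ be the number of exposed cities in layer $i$. None of this depends on the random positions. An exposed city of layer $i$ is *lucky* if its fixed edge has $d$-length less than $B/n_i$.

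**LEMMA 1.** *If every layer $i$ has at most $e_i/2+K/B$ lucky cities, then $c(g)\ge c(f)$.*

*Proof.* Draw each edge as a shortest arc of the circle, and disregard the finitely many points occupied by cities. Let $D(x)$ be the number of edges of $f$ covering the point $x$, minus the number of edges of $g$ covering it. Since all degrees in a tour are even, the parity of $D(x)$ does not depend on $x$. Put $\Gamma=d(f)-d(g)=\int D$. By (2), we must show that $\Gamma\le\sum h_ib_i$.

The open interval between two consecutive cities of layer $i$ is a *gap* if no edge of $g$ with both ends in layer $i$ covers it. Let $\gamma_i$ be the indicator function of the gaps of layer $i$, and let $G_i=\int\gamma_i$. Let $\chi(x)$ count the edges of $g$ that cover $x$ and join different layers, and let $\Lambda=\int\chi$. Then

$$D\le\sum_i\gamma_i-\chi.\tag{3}$$

Layer $i$ clearly has at most $b_i$ gaps. It also has at most $e_i$ gaps. Indeed, removing its $m\ge1$ gaps cuts the circle into $m$ parts, each containing a city of the layer. No edge of $g$ within the layer joins two parts, so each part contains an exposed city of the layer.

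The exposed cities that are not lucky give $\Lambda\ge(B/n_i)(e_i/2-K/B)$. Consequently

$$G_i\le\frac{2b_i}{n_i},\qquad G_i\le\frac{2e_i}{n_i}\le\frac4B\Big(\Lambda+\frac K{n_i}\Big).\tag{4}$$

*Case 1: $D$ is odd.* Put $G=\sum G_i$. Since $n_i\ge K$ and $B\ge12(q+1)$, (4) gives $G\le(\Lambda+1)/3$. By (3) and parity, $D\le2\sum\gamma_i-1$, so $\Gamma\le2G-1$. By (3) alone, $\Gamma\le G-\Lambda$. Adding these bounds gives $2\Gamma\le3G-\Lambda-1\le0$.

*Case 2: $D$ is even and $b_i>0$ for some $i<q$.* Take the least such $i$, so that the earlier layers have no gaps. Put $G'=\sum_{j>i}G_j$. Since $n_j\ge Kn_i$ for $j>i$, (4) gives

$$G'\le\frac{4q}B\Big(\Lambda+\frac1{n_i}\Big)\le\frac\lambda8\Big(\Lambda+\frac1{n_i}\Big).$$

By (3), $D\le1+\sum_{j>i}\gamma_j$. As $D$ is even, $D\le2\sum_{j>i}\gamma_j$, and so $\Gamma\le2G'$. Also $\Gamma\le G_i+G'-\Lambda$ by (3). Averaging these two bounds with weights $1-\lambda/4$ and $\lambda/4$, we obtain

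$$\Gamma\le2G'+\frac\lambda4(G_i-\Lambda)\le\frac\lambda{4n_i}+\frac{\lambda b_i}{2n_i}\le h_ib_i.$$

*Case 3: $D$ is even and $b_i=0$ for all $i<q$.* Each of the first $q-1$ layers is then a subpath of both tours, drawn as a loop from $0$ to $0$. Delete these loops from both drawings. What remains of $f$ has length $2(1-\lambda)$.

What remains of $g$ is a closed walk on the circle through all cities of the last two layers, covering each point an even number of times. Being connected, it misses at most one arc. That arc contains none of these cities, so it has length at most $\lambda$. The walk thus has length at least $2(1-\lambda)$, and $\Gamma\le0$. □

**LEMMA 2.** *For each fixed $g$, the hypothesis of Lemma 1 fails with probability at most $(2q+2)\exp(-K/(512B^2))$.*

*Proof.* Fix a layer $i$, and assign each city $(i,t)$ to the knot nearest to $t$, breaking ties downwards. Each knot receives at most $P$ cities. The nonrandom knots together receive at most $3P\le K/(2B)$.

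Consider the random knots $jP$ of this layer with $j$ even, and condition on all other random values, in this and the other layers. Let $L_j$ be the number of lucky cities assigned to $jP$. These variables are now independent and lie in $[0,P]$.

A city assigned to such a knot is uniformly distributed on an interval of length at least $a_iP/(4n_i)\ge P/(8n_i)$. If it is exposed, it is therefore lucky with probability at most $16B/P=1/8$. From $e^y\le1+2y$ for $0\le y\le1$ we get

$$\mathbb E\exp\Big(\sum_jL_j/P\Big)\le\exp\Big(2\sum_j\mathbb EL_j/P\Big)\le\exp\big(e_i/(4P)\big).$$

By Markov's inequality, the event $\sum_jL_j\ge e_i/4+K/(4B)$ has probability at most $\exp(-K/(4BP))=\exp(-K/(512B^2))$. The same holds for odd $j$. If neither event occurs, the layer has at most $e_i/2+K/B$ lucky cities. Summing over the $q+1$ layers completes the proof. □

*Proof of Theorem 1.* By Lemma 2, some choice of positions satisfies the hypothesis of Lemma 1 for all $g\in N(f)$ at once. If $|f\setminus g|\le k\le K/B-1$, then $e_i\le2k+2\le2K/B$, and the hypothesis holds for $g$ whatever the positions are. The theorem follows from Lemma 1 and (1). □

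In this example a tour can be shortened only by merging layers along a stretch that contains many cities. To do so it must match the random way in which the layers interleave, and a tour chosen in advance is very unlikely to match it. The next section shows that the resulting bounds have the right exponents.

## 3. The accuracy of $k$-opt and the smallest approximate neighborhoods

We prove two upper bounds. The first is uniform in $q$. The second saves one unit in the ratio when $q$ is fixed, which is what is needed to meet Theorem 1.

**THEOREM 2.** *Let $q\ge1$ be an integer and $0<\eta<1/(12q)$. If $k\ge280\,\eta^{-4}r^{1/q}\ln r$, then $\rho(r,k)\le(q+1)/(1-12q\eta)$.*

**THEOREM 3.** *For every integer $q\ge2$ and every $\theta>0$ there is a constant $C_0$ such that $\rho(r,k)\le q+\theta$ whenever $r$ is sufficiently large and $k\ge C_0\,r^{1/q}\ln^2r$.*

The proofs require five lemmas. Throughout, $f$ is a $k$-optimal tour and $s$ is a shortest tour of a metric instance $c$. We may scale so that $c(f)=1$, and then $c(s)\le1$. We fix $0<\eta<1$ and put

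$$H=17\eta^{-1}\ln r.$$

Multisets of edges are added and compared by multiplicities. The set of cities of odd degree in $A$ is denoted by $\partial A$. Two elementary facts will be used repeatedly.

(F1) If a tree $W$ contains both ends of every edge of $X$, then $\partial J=\partial X$ for some $J\subseteq W$. To find $J$, add modulo 2 the paths of $W$ joining the ends of the edges of $X$.

(F2) For $0<L\le1$, a tour of length at most 1 can be cut into paths of length at most $L$ by deleting at most $2/L$ edges. To do so, put $\lceil1/L\rceil$ equally spaced marks along the tour and delete an edge at each mark. Likewise, at most $2/L$ deletions leave paths of at most $rL$ edges. A path may be a single city.

**DEFINITION.** An *exchange* is a pair $(X,A)$, where $X\subseteq f$, $|X|\le k/8$, and $A$ is a multiset of edges with $\partial A=\partial X$. It is *safe* if $f-X+A$ connects all the cities. A *cover* of a set $C\subseteq f$ is a family of exchanges whose sets $X$ partition $C$. Its *load* is the sum of the multisets $A$.

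For $k\ge8$, any edge $e\in f$ can be covered by the *trivial* exchange $(\{e\},\{e\})$, which is safe. Our aim is to cover $f$ by safe exchanges whose load is little more than a few copies of $s$. As in [4], parity and connectivity are dealt with separately.

**LEMMA 3.** *Every safe exchange $(X,A)$ satisfies $c(X)\le c(A)$.*

*Proof.* We may assume $X\ne\emptyset$. Choose $|X|-1$ edges of $A$ that connect the $|X|$ components of $f-X$. Mark their ends and the ends of the edges of $X$. At most $4|X|$ cities are marked.

An unmarked city $v$ has even degree in $A$. While some such degree is positive, replace two edges $uv,vw$ of $A$ by $uw$, or by nothing if $u=w$. This process terminates, does not increase $c(A)$, and preserves both $\partial A$ and the chosen edges.

Now $f-X+A$ is connected, all its degrees are even, and each unmarked city meets only its two edges of $f$. Take an Euler circuit and skip repeated visits. The resulting tour $g$ contains every edge of $f$ with two unmarked ends, so $|f\setminus g|\le8|X|\le k$. Hence $c(f)\le c(g)\le c(f)-c(X)+c(A)$. □

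Call a set $Y$ of edges *$U$-acyclic* if it has no cycle or loop after each component of $U$ is contracted to a point. The next lemma is a form of the basis exchange theorem of Greene and Magnanti [6]. Theorems of this kind were applied to local search in [9].

**LEMMA 4.** *Let $f$ be the disjoint union of $U$ and nonempty sets $X_1,\dots,X_m$. There are disjoint sets $Y_1,\dots,Y_m\subseteq s$ whose union is $U$-acyclic and for which every $f-X_a+Y_a$ is connected.*

*Proof.* Assume $m\ge1$. Obtain a spanning tree $T$ from $f$ by deleting an edge of $X_1$. Extend $U$ to a spanning tree $T'$ by adding edges of $s$. The incidence vectors of the edges of $T$ and of $T'$ are two bases of the same space over $GF(2)$. So the matrix expressing $T'$ in terms of $T$, with rows indexed by $T$, is nonsingular.

Apply the Laplace expansion along the row blocks $U,X_1\cap T,\dots,X_m\cap T$. A nonzero term gives a partition of the columns into $Y'_0,Y'_1,\dots,Y'_m$ such that each square block $(X_a\cap T)\times Y'_a$ is nonsingular. This means that $(T\setminus X_a)\cup Y'_a$ is a spanning tree. Take $Y_a=Y'_a\setminus U$. □

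Thus any exchanges with disjoint sets $X_a$ can be made safe by adding $2Y_a$ to each, which increases the total load by at most $2s$.

A subpath of $s$ will be called an *arc*. Contracting arcs of an optimal tour is a device of [14]. We combine it with the usual ball-growing argument [1], [5].

**LEMMA 5.** *Suppose we are given vertex-disjoint arcs of length at most $L$, and a set $C\subseteq f$ of edges of length at most $L$ whose ends lie on these arcs. The arcs can be grouped into clusters so that*

(a) *the edges of $C$ between different clusters have total length at most $2\eta$;*

(b) *each cluster has a spanning tree consisting of its arcs and some edges of $C$, the latter fewer in number than its arcs;*

(c) *any two cities of a cluster are at distance at most $HL$.*

*Proof.* Contract each arc to a node, so that $C$ becomes a multigraph. Choose a node. Let $w_h$ be $1/r$ plus the total length of the edges with both ends within $h$ steps of it. Take the least $h\geq 0$ with $w_{h+1}\le(1+\eta)w_h$. Make the ball of radius $h$ a cluster, delete it, and repeat in the remaining multigraph.

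The edges leaving the ball have total length at most $\eta w_h$. The numbers $w_h$ belonging to the different clusters add up to at most 2. This proves (a), and (b) holds because balls are connected.

Finally, $(1+\eta)^h/r\le w_h\le2$ gives $h\le4\eta^{-1}\ln r$. Two cities of the cluster are joined through at most $2h$ edges of $C$ and $2h+1$ arcs, and $4h+1\le H$. This proves (c). □

In the next two lemmas $K$ is an integer such that

$$K\ge1/\eta,\qquad k\ge8\lceil KH/\eta^2\rceil.\tag{5}$$

**LEMMA 6.** *Let $m\ge1/\eta$, and let $C\subseteq f$ consist of at most $mK$ edges, each of length at most $1/m$. Then $C$ has a cover with load at most $s+E$, where $c(E)\le6\eta$.*

*Proof.* Put $L=1/(\eta m)$ and $t=\lceil KH/\eta^2\rceil$. By (F2), cut $s$ into at most $2\eta m$ arcs of length at most $L$, and apply Lemma 5. Cover the edges of $C$ between clusters trivially. This contributes at most $2\eta$ to $c(E)$.

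For each cluster, let $X$ be the set of edges of $C$ inside it. By (F1), choose a subset $J$ of its tree with $\partial J=\partial X$. Together the trees consist of a subset of $s$ and at most $2\eta m$ edges of $C$. The latter contribute at most $2\eta$ to $c(E)$.

Color the edges of $X$ red and those of $J$ blue, taking two copies of any edge in both. Decompose $X+J$ into closed trails. Any closed trail with at most $t$ red edges gives an exchange of its red edges for its other edges.

Cut a closed trail with $u>t$ red edges into at most $2u/t$ subtrails with at most $t$ red edges each. Close each subtrail by an edge joining its ends, if they are distinct, to obtain an exchange. Over all clusters the closing edges have total length at most $(2mK/t)HL\le2\eta$. □

The following lemma assembles the exchanges. The $K$ longest edges are covered last, in a single exchange, and a parity argument shows that they do not require a further copy of $s$.

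**LEMMA 7.** *Let $j\ge1$ be an integer, and let $f$ be the disjoint union of $U$, $C$ and $D$, where $|D|\le K^j$. Suppose that $U$ has a cover by safe exchanges with load $A_U$, and that $C$ has a cover with load $A_C$. Suppose also that for every $U$-acyclic $Y\subseteq s$ there is a multiset $E$ with*

$$A_U+A_C+2Y\le2s+E,\qquad c(E)\le\mu.$$

*Then $1\le(j+1)c(s)+2\mu+12j\eta$.*

*Proof.* List the edges of $D$ by decreasing length. Let $X_0$ consist of the first $K$, or of all of them if there are fewer. For $1\le i<j$, the edges in positions $K^i+1,\dots,K^{i+1}$ have length at most $K^{-i}$, because $c(f)=1$. Apply Lemma 6 to each of these classes with $m=K^i$. This covers $D\setminus X_0$ with load at most $(j-1)s+E'$, where $c(E')\le6j\eta$.

Apply Lemma 4 to $X_0$ and the sets $X$ in the covers of $C$ and $D\setminus X_0$, omitting empty sets. Make the exchanges of these two covers safe by adding the corresponding $2Y_a$. Let $Y_0$ be the set corresponding to $X_0$, with $Y_0=\emptyset$ if $X_0=\emptyset$.

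Together with the cover of $U$, we now have a cover of $f\setminus X_0$ by safe exchanges. Let $A$ be its load plus $2Y_0$. By hypothesis,

$$A\le(j+1)s+E+E'.$$

Let $J$ be the set of edges whose multiplicities in $A$ and in $(j+1)s$ have different parities. Since $\partial s=\partial f=\emptyset$, we have

$$\partial J=\partial A=\partial(f\setminus X_0)=\partial X_0.$$

Hence $(X_0,J+2Y_0)$ is a safe exchange. It completes a cover of $f$ with load $A+J$, and

$$A+J\le(j+1)s+2(E+E').$$

For an edge occurring in $E+E'$ this inequality is clear. For any other edge of $J$, the multiplicity in $A$ is at most that in $(j+1)s$ and has different parity, so it is strictly smaller. Summing Lemma 3 over the cover gives $1=c(f)\le c(A+J)$, and the lemma follows. □

*Proof of Theorem 2.* Put $K=\lceil r^{1/q}/\eta\rceil$. Then (5) holds and $|f|\le K^q$. Apply Lemma 7 with $U=C=\emptyset$, $D=f$, $j=q$ and $\mu=0$. □

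For Theorem 3 the shortest edges of $f$ must be covered without a copy of $s$ of their own. Where the cities are sparse, a whole cluster can be rebuilt in one exchange, and the same edges of $s$ repair both parity and connectivity. Where they are crowded, long pieces of $f$ begin and end close to one another, and parity can be repaired almost for free.

*Proof of Theorem 3.* Fix a small $\eta>0$ and put $K=\lceil r^{1/q}\rceil$. Constants in $O(\cdot)$ may depend on $\eta$ and $q$. Condition (5) holds when $r$ and $C_0$ are large. All sets $X$ constructed below have $O(K\log^2r)$ edges, so they too are admissible when $C_0$ is large.

Put $\beta=e^{3/\eta}$. If a nonnegative function $\varphi$ on $(0,\infty)$ has integral at most 2, then every interval $[x_0,\beta x_0]$ with $x_0>0$ contains an $x$ with

$$\varphi(x)\le\eta/x.\tag{6}$$

Otherwise the integral would be at least $\eta\ln\beta=3$.

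*Step 1: short and long edges.* Let $\varphi(x)$ count the edges of $f+s$ that are longer than $x$. Its integral is $c(f)+c(s)\le2$. By (6), choose $\ell\in[K^{1-q},\beta K^{1-q}]$ with $\varphi(\ell)\le\eta/\ell$. An edge is *long* if its length exceeds $\ell$, and *short* otherwise. Define

$$L=\ell/\eta,\qquad R=HL,\qquad\sigma^*=2\beta R/\eta,\qquad M=r\sigma^*/\eta.$$

Then $f+s$ has at most $1/L\le K^{q-1}$ long edges. Since $r\ell\le\beta K$, both $r\sigma^*$ and $M$ are $O(K\log r)$. Since $q\ge2$, we have $\sigma^*\le1$ for large $r$.

*Step 2: inner and outer cities.* A city is *crowded* if more than $M$ cities lie within distance $R$ of it. Let $Z$ be a maximal set of crowded cities with mutual distances greater than $2R$. Then $|Z|\le r/M=\eta/\sigma^*$, and every crowded city is within $2R$ of $Z$.

Let $z(v)$ be the distance from $v$ to $Z$, taken to be infinite if $Z$ is empty. Say that an edge *crosses* $x$ if $z\le x$ at exactly one of its ends. By the triangle inequality, the number of edges of $f+s$ crossing $x$ is a function of $x$ with integral at most 2. By (6), choose $x\in[2R,2\beta R]$ that is crossed by at most $\eta/x$ of these edges, and put $\sigma=x/\eta$. Thus there are at most $1/\sigma$ crossing edges, and

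$$L\le\sigma\le\sigma^*\le1.$$

A city $v$ is *inner* if $z(v)\le x$, and *outer* otherwise. No outer city is crowded.

*Step 3: the inner part.* Delete the crossing edges from $f$. By (F2), delete at most $4/\sigma$ further edges so that each remaining path has length at most $\sigma$ and at most $r\sigma$ edges. There are at most $5/\sigma$ paths, and each is entirely inner or entirely outer. Call the inner paths with at least one edge *segments*, and let $C$ be the set of their edges.

Link each end of each segment to a nearest city of $Z$, omitting the link when the two cities coincide. The links have total length at most $(5/\sigma)\,2x=10\eta$. Each segment, with its links, can be viewed as one edge of a multigraph on $Z$.

A multigraph on $Z$ with more than $2|Z|$ edges has a cycle of $O(\log r)$ edges, where loops and parallel pairs count as cycles. Indeed, repeatedly deleting vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3, in which breadth-first search finds such a cycle. Remove such cycles one at a time until at most $2|Z|$ segments remain.

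Each removed cycle gives an exchange of its segments for their links, with $O(r\sigma\log r)=O(K\log^2r)$ edges in its set $X$. The remaining segments have total length at most $2|Z|\sigma\le2\eta$, and we cover their edges trivially. This is a cover of $C$ with

$$c(A_C)\le12\eta.\tag{7}$$

*Step 4: the outer part.* Let $D$ and $U$ be the sets of long and of short edges of $f\setminus C$, respectively. Then $|D|\le K^{q-1}$. Let $U'\subseteq U$ be the set of short edges of $f$ with two outer ends. The edges of $U\setminus U'$ were all deleted in Step 3, so their total length is at most $5\ell/\sigma\le5\eta$. Cover them trivially.

Delete from $s$ its long edges, its crossing edges, and at most $2/L$ others, so as to leave at most $4/L$ arcs of length at most $L$. Each arc is entirely inner or entirely outer. Let $s'$ be the set of edges of the outer arcs. Apply Lemma 5 to the outer arcs and $U'$. Cover the edges of $U'$ between clusters trivially, at a cost of at most $2\eta$.

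A cluster has diameter at most $R$ and contains no crowded city, so it has at most $M$ cities. The set $X$ of edges of $U'$ inside it therefore has at most $M$ members. Let $W$ be the tree of the cluster, and by (F1) choose $J\subseteq W$ with $\partial J=\partial X$. Then $(X,2W-J)$ is an exchange. It is safe, because $2W-J$ contains $W$, which connects the ends of every edge of $X$.

Apart from edges of $s'$, the trees use at most $4/L$ edges, all short. Taken twice, these have total length at most $8\eta$. We have thus covered $U$ by safe exchanges with

$$A_U\le2s'+E_1,\qquad c(E_1)\le15\eta.\tag{8}$$

*Step 5: conclusion.* Let $Y\subseteq s$ be $U$-acyclic. Deleting the long and the crossing edges from $f$ leaves at most $1/L+1/\sigma+1\le3/L$ components. So $U'$ divides the outer cities into at most $3/L$ components. All edges of $s'$ join outer cities, and hence $|Y\cap s'|\le3/L$. These edges are short, so $2c(Y\cap s')\le6\eta$.

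Since $2s'+2Y\le2s+2(Y\cap s')$, it follows from (7) and (8) that

$$A_U+A_C+2Y\le2s+E,\qquad c(E)\le33\eta.$$

Lemma 7 with $j=q-1$ now gives $1\le q\,c(s)+(66+12q)\eta$. For $\eta$ small enough, this implies $c(f)\le(q+\theta)c(s)$. □

We can now compare the upper and lower bounds.

**THEOREM 4.** *Let $0<\delta<1$ be fixed, with $1/\delta$ not an integer. If $k=r^{\delta+o(1)}$, then $\rho(r,k)\to\lceil1/\delta\rceil$ as $r\to\infty$.*

*Proof.* Put $q=\lceil1/\delta\rceil\ge2$, so that $1/q<\delta<1/(q-1)$. Theorem 3 gives $\limsup\rho(r,k)\le q$. Theorem 1, with $q-1$ in place of $q$ and $\eta$ arbitrarily small, gives $\liminf\rho(r,k)\ge q$. □

Similarly, Theorem 3 with $q=2$ and the bound of [12] quoted in §1 show that $\rho(r,k)\to2$ whenever $k\le r/4$ and $k/(\sqrt r\ln^2r)\to\infty$.

**THEOREM 5.** *Suppose that $\ln k/\ln\ln r\to\infty$ and $\ln k/\ln r\to0$. Then $\rho(r,k)=(1+o(1))\ln r/\ln k$. Moreover, every neighborhood structure with neighborhoods of size $r^{O(k)}$ has, on some metric instance, a local optimum with ratio at least $(1-o(1))\ln r/\ln k$.*

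*Proof.* Put $Q=\ln r/\ln k$, so that $Q\to\infty$ and $Q\le\ln r$ for large $r$. Fix $0<\theta<1$. By assumption, every fixed positive power of $k$ eventually exceeds every fixed power of $\ln r$.

For the upper bound take $q=\lceil(1+\theta)Q\rceil$ and $\eta=\theta/(12q)$. Then $r^{1/q}\le k^{1/(1+\theta)}$, so Theorem 2 applies for large $r$. It gives $\rho(r,k)\le(q+1)/(1-\theta)$.

For the lower bound take $q=\lfloor(1-\theta)Q\rfloor$ and $\eta=\theta$. Then $r^{1/q}\ge k^{1/(1-\theta)}$, so the quantity $K/B^2$ of Theorem 1 grows faster than $k\ln r$. That theorem supplies a local optimum with ratio at least $(1-\theta)^2Q$, in particular for $N_k$. Now let $\theta\to0$. □

**THEOREM 6.** *Let $\varepsilon>0$ be fixed and not an integer, and put $q=\lceil\varepsilon\rceil$. Then*

$$\exp\big(\Omega(r^{1/q})\big)\le\nu(r,\varepsilon)\le\exp\big(O(r^{1/q}\log^3r)\big).$$

*The lower bound holds for every single neighborhood $N(f)$ of an $\varepsilon$-approximate structure.*

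*Proof.* We have $q<1+\varepsilon<q+1$. For the lower bound, apply Theorem 1 with $\eta$ so small that $(1-\eta)(q+1)>1+\varepsilon$.

For the upper bound with $q=1$, let every tour be a neighbor of every other. For $q\ge2$, Theorem 3 with $\theta=1+\varepsilon-q$ shows that $N_k$ is $\varepsilon$-approximate for some $k=O(r^{1/q}\log^2r)$. Its neighborhoods have size $r^{O(k)}$. □

When $\varepsilon$ is a positive integer, the same arguments show only that $\ln\nu(r,\varepsilon)$ is $\Omega(r^{1/(\varepsilon+1)})$ and $O(r^{1/\varepsilon}\log^3r)$, and we have not determined the exponent at these points. Note also that Theorem 6 concerns size. It shows unconditionally that a local search which enumerates a distance-independent neighborhood must examine $\exp(r^{\Omega(1)})$ tours to guarantee any constant ratio, even under the triangle inequality. As the scheduling example in [10] demonstrates, a large neighborhood can sometimes be searched quickly by other means, and our bounds do not exclude this.

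## REFERENCES

[1] B. AWERBUCH, *Complexity of network synchronization*, J. Assoc. Comput. Mach., 32 (1985), pp. 804–823.

[2] U. A. BRODOWSKY, S. HOUGARDY AND X. ZHONG, *The approximation ratio of the k-Opt heuristic for the Euclidean traveling salesman problem*, SIAM J. Comput., 52 (2023), pp. 841–864.

[3] B. CHANDRA, H. KARLOFF AND C. TOVEY, *New results on the old k-opt algorithm for the traveling salesman problem*, SIAM J. Comput., 28 (1999), pp. 1998–2029.

[4] N. CHRISTOFIDES, *Worst-case analysis of a new heuristic for the travelling salesman problem*, Report 388, Graduate School of Industrial Administration, Carnegie-Mellon Univ., Pittsburgh, Pa., 1976.

[5] N. GARG, V. V. VAZIRANI AND M. YANNAKAKIS, *Approximate max-flow min-(multi)cut theorems and their applications*, SIAM J. Comput., 25 (1996), pp. 235–251.

[6] C. GREENE AND T. L. MAGNANTI, *Some abstract pivot algorithms*, SIAM J. Appl. Math., 29 (1975), pp. 530–539.

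[7] G. GUTIN AND A. YEO, *Upper bounds on ATSP neighborhood size*, Discrete Appl. Math., 129 (2003), pp. 533–538.

[8] S. HOUGARDY, F. ZAISER AND X. ZHONG, *The approximation ratio of the 2-Opt heuristic for the metric traveling salesman problem*, Oper. Res. Lett., 48 (2020), pp. 401–404.

[9] J. LEE, M. SVIRIDENKO AND J. VONDRÁK, *Submodular maximization over multiple matroids via generalized exchange properties*, Math. Oper. Res., 35 (2010), pp. 795–806.

[10] C. H. PAPADIMITRIOU AND K. STEIGLITZ, *On the complexity of local search for the traveling salesman problem*, SIAM J. Comput., 6 (1977), pp. 76–83.

[11] C. H. PAPADIMITRIOU AND K. STEIGLITZ, *Some examples of difficult traveling salesman problems*, Operations Res., 26 (1978), pp. 434–443.

[12] D. J. ROSENKRANTZ, R. E. STEARNS AND P. M. LEWIS II, *An analysis of several heuristics for the traveling salesman problem*, SIAM J. Comput., 6 (1977), pp. 563–581.

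[13] P. WEINER, S. L. SAVAGE AND A. BAGCHI, *Neighborhood search algorithms for guaranteeing optimal traveling salesman tours must be inefficient*, J. Comput. System Sci., 12 (1976), pp. 25–35.

[14] X. ZHONG, *On the approximation ratio of the k-Opt and Lin–Kernighan algorithm for metric and graph TSP*, Proc. 28th European Symposium on Algorithms, LIPIcs 173, 2020.
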